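\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection-\arabic{equation}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Khoramian's Higher-Order Hilbert--Weierstrass and Tonelli--Morrey Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A classical question in the calculus of variations is how smooth a local extremum of
$$F(u)=\int_a^b f(t,u(t),u'(t),\dots,u^{(n)}(t))\,dt$$
must be. For $f\in C^2$, Khoramian gave two answers. An extremum in $C^n$ is $C^{n+1}$ near each interior point where the second derivative of $f$ in its last variable is nonzero. An extremum in $W^{n,2}$ lies in $C^{n+1}[a,b]$ if $f$ satisfies quadratic growth conditions and, with the other arguments frozen along the extremum, the derivative of $f$ in its last variable maps $\R$ onto $\R$ with positive derivative. We give a short, self-contained proof of both theorems for every $n\ge1$. Evaluating the first variation on one explicit family of functions replaces both the repeated integration by parts and the du Bois-Reymond lemma.
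\end{abstract}

\section{Introduction}
A differential equation of variational type is often solved by finding an extremum of its energy in a Sobolev space. One must then show that the extremum has more derivatives than the space provides. We consider this question for the functional
\begin{equation}\label{F}
F(u)=\int_a^b f([u](t))\,dt,\qquad [u](t)=(t,u(t),\dots,u^{(n)}(t)),
\end{equation}
under the boundary conditions
\begin{equation}\label{bc}
u^{(i)}(a)=\alpha_i\quad(i\in N),\qquad u^{(j)}(b)=\beta_j\quad(j\in N').
\end{equation}
Throughout, $n\ge1$, the sets $N,N'\subseteq\{0,\dots,n\}$ are arbitrary, and $f=f(t,y_0,\dots,y_n)$ is a real function of class $C^2$ on $[a,b]\times\R^{n+1}$.

For $n=1$ the classical answers carry the names of Hilbert--Weierstrass and Tonelli--Morrey; see \cite[Chapters 15 and 16]{Cl} and \cite[Theorems 7.1.13 and 7.1.14]{DM}. The extension of du Bois-Reymond's method \cite{dBR} to higher derivatives goes back to Zermelo \cite{Ze}. Boundedness of the highest derivative of a minimizer has been studied, under other hypotheses, by Clarke and Vinter \cite{CV} and by Sidi Ammi and Torres \cite{ST}. The two statements proved here are those of Khoramian \cite[Theorems 2.5 and 3.4]{Kh}, the second being the main theorem of that paper.

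The usual proof, followed in \cite{Kh}, derives the Euler--Lagrange equation in integral form and then solves it for $u^{(n)}$. Most of the work lies in the derivation. Repeated integration by parts brings the first variation to the form $\int E\,v^{(n)}$, and a du Bois-Reymond lemma of order $n$ shows that $E$ is a polynomial. This lemma has two standard short proofs. In one, a polynomial is subtracted from $E$ by orthogonal projection, and the remainder is integrated $n$ times and shown to be a permissible test function. In the other, one describes the derivatives of test functions, inducts on $n$, and uses the fact that test functions determine an integrable function almost everywhere.

We replace the whole derivation by one observation. If $\chi$ equals $0$ near $a$ and $1$ near $b$, then for $a<x<b$ the functions
\begin{equation}\label{pair}
t\longmapsto (t-x)_+^{n+1}\qquad\text{and}\qquad t\longmapsto\chi(t)(t-x)^{n+1}
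\end{equation}
agree near both endpoints; here $s_+=\max(s,0)$. The first variation therefore has the same value on both. On the first it is a sum of iterated integrals, and on the second it is a polynomial in $x$. Two differentiations of this equality give the integral Euler--Lagrange equation.

The ingredients are old. Applying a functional to truncated powers is the idea of Peano's kernel theorem \cite{Pe}. Correcting a test function by means of one fixed function is the device used to show that a distribution with zero derivative is constant \cite[Theorem 3.1.4]{Ho}. Up to a constant factor, the difference of the two functions in \eqref{pair} is the kernel of Sobolev's integral representation in one dimension \cite[Chapter 3]{Bu}. Closest in aim are Reid's simplified derivation of the integral equation for $n=1$ \cite{Re} and McShane's proof of the fundamental lemma, which grew out of a canonical formula for antiderivatives \cite{Mc}. We claim no priority for the kernel or for the statement of Lemma \ref{key}, and the difference quotient argument that follows the lemma is Hilbert's. What we contribute is the shortened proof of the two theorems that comes from applying \eqref{pair} to the entire first variation.

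Section 2 treats extrema in $C^n[a,b]$, and Section 3 treats extrema in $W^{n,2}(a,b)$.

\section{Regularity of the classical solution}
Write $f_k=\partial f/\partial y_k$. For the function $u$ under consideration, put
$$p_k(t)=f_k([u](t)),\qquad \psi(t,s)=f_n(t,u(t),\dots,u^{(n-1)}(t),s).$$
Derivatives at $a$ and $b$ are one-sided. A \emph{variation} is a function $v\in C^n[a,b]$ that vanishes near $a$ and near $b$. We call $u$ \emph{stationary} if $p_0,\dots,p_n$ are integrable and the linear functional
\begin{equation}\label{L}
L(v)=\sum_{k=0}^n\int_a^b p_k(t)v^{(k)}(t)\,dt,\qquad v\in C^n[a,b],
\end{equation}
vanishes on all variations.

Adding a variation preserves \eqref{bc}. So if $u$ is a local extremum of $F$ subject to \eqref{bc}, in the norm of $C^n$ or of $W^{n,2}$, then $r\mapsto F(u+rv)$ has a local extremum at $r=0$. Differentiation under the integral sign then shows that $u$ is stationary, provided that $F$ is finite and, for each variation $v$,
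\begin{equation}\label{dom}
\text{the functions $f_k([u+rv])$, $0\le k\le n$, $|r|\le1$, have an $L^1$ majorant.}
\end{equation}

For $p\in L^1(a,b)$ let $Jp(x)=\int_x^b p(t)\,dt$. By the fundamental theorem of calculus, $Jp$ is continuous and $(Jp)'=-p$ almost everywhere, and everywhere if $p$ is continuous. Fubini's theorem gives Cauchy's formula for repeated integrals,
\begin{equation}\label{cauchy}
J^{m+1}p(x)=\int_x^b\frac{(t-x)^m}{m!}\,p(t)\,dt\qquad(m\ge0).
\end{equation}

\begin{lemma}\label{key}
Let $p_0,\dots,p_n\in L^1(a,b)$, and suppose that the functional \eqref{L} vanishes on all variations. Then there is a polynomial $q$ such that $p_n$ agrees almost everywhere with the continuous function
\begin{equation}\label{P}
P=q-\sum_{k=0}^{n-1}J^{n-k}p_k .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\chi\in C^n[a,b]$ equal to $0$ near $a$ and to $1$ near $b$. For $x\in(a,b)$, the two functions in \eqref{pair} are of class $C^n$ and their difference is a variation. Hence
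$$\sum_{k=0}^n\int_x^b p_k(t)\frac{(t-x)^{n+1-k}}{(n+1-k)!}\,dt
=L\Bigl(t\mapsto\chi(t)\frac{(t-x)^{n+1}}{(n+1)!}\Bigr).$$
By the binomial theorem and the linearity of $L$, the right side is a polynomial $Q(x)$. By \eqref{cauchy}, the left side is $J^2\bigl(\sum_{k=0}^nJ^{n-k}p_k\bigr)(x)$. Differentiating twice gives $\sum_{k=0}^nJ^{n-k}p_k=Q''$ almost everywhere. Take $q=Q''$.
\end{proof}

The next theorem contains \cite[Theorem 2.5]{Kh}. It also covers the endpoints, which are needed in Section 3.

\begin{theorem}\label{classical}
Let $f\in C^2([a,b]\times\R^{n+1})$. Let $u\in C^n[a,b]$ be a local extremum of $F$ among the functions in $C^n[a,b]$ satisfying \eqref{bc}, or more generally let $u\in C^n[a,b]$ be stationary. If $t_0\in[a,b]$ and
$$\frac{\partial^2f}{\partial y_n^2}([u](t_0))\ne0,$$
then $u$ is of class $C^{n+1}$ on a neighborhood of $t_0$ in $[a,b]$.
\end{theorem}

\begin{proof}
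By continuity, \eqref{dom} holds with a constant majorant, so a local extremum is indeed stationary. Since $u\in C^n[a,b]$, the function $\psi$ is $C^1$ and all the $p_k$ are continuous. Thus the function $P$ of Lemma \ref{key} is in $C^1[a,b]$ and equals $p_n$ everywhere. With $z=u^{(n)}$, this says that $\psi(t,z(t))=P(t)$ on $[a,b]$.

The set $U=\{t:\psi_s(t,z(t))\neq0\}$ is open in $[a,b]$ and contains $t_0$. For $t\in U$ and $\tau\ne t$, the mean value theorem gives $\xi$ between $z(t)$ and $z(\tau)$ with
$$P(\tau)-P(t)=\psi(\tau,z(t))-\psi(t,z(t))+\psi_s(\tau,\xi)\bigl(z(\tau)-z(t)\bigr).$$
Divide by $\tau-t$ and let $\tau\to t$. As $z$ is continuous, $\psi_s(\tau,\xi)$ tends to $\psi_s(t,z(t))\ne0$. Therefore $z'(t)$ exists and
$$z'(t)=\frac{P'(t)-\psi_t(t,z(t))}{\psi_s(t,z(t))}.$$
The right side is continuous on $U$.
\end{proof}

\section{Regularity of the weak solution}
As usual, an element of $W^{n,2}(a,b)$ is a function $u\in C^{n-1}[a,b]$ for which $u^{(n-1)}$ is an indefinite integral of a function $u^{(n)}\in L^2(a,b)$. The statement in \cite{Kh} permits boundary conditions on $u^{(n)}$, although a general $L^2$ function has no endpoint values. Such conditions may be read in any way that depends only on $u$ near the endpoints, for instance as essential limits, because our variations vanish there.

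We can now prove the main result, \cite[Theorem 3.4]{Kh}.

\begin{theorem}\label{weak}
Let $f\in C^2([a,b]\times\R^{n+1})$. Suppose that there are $h\in L^2(a,b)$ and $c\ge0$ such that, for almost every $t$ and all $y\in\R^{n+1}$,
\begin{align}
|f(t,y)|&\le h(t)+c\,(y_0^2+\dots+y_n^2),\label{g1}\\
|f_k(t,y)|&\le h(t)+c\,(|y_0|+\dots+|y_n|)\qquad(0\le k\le n).\label{g2}
\end{align}
Let $u$ be a local extremum of $F$ among the functions in $W^{n,2}(a,b)$ satisfying \eqref{bc}. Assume that
$$\psi(t,s)=f_n(t,u(t),\dots,u^{(n-1)}(t),s)$$
satisfies $\psi_s>0$ on $[a,b]\times\R$, and that $\psi(t,\cdot)$ maps $\R$ onto $\R$ for each $t\in[a,b]$. Then $u\in C^{n+1}[a,b]$.
\end{theorem}

\begin{proof}
All the integrands are continuous functions of measurable functions, hence measurable. By \eqref{g1}, $F$ is finite. By \eqref{g2}, condition \eqref{dom} holds with a majorant $|h|+c|u^{(n)}|+C$, where the constant $C$ depends on $u$ and $v$. So $u$ is stationary, and Lemma \ref{key} gives $P\in C[a,b]$ with
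$$\psi(t,u^{(n)}(t))=P(t)\quad\text{for almost every }t.$$
Each $\psi(t,\cdot)$ is an increasing bijection of $\R$. Hence $\psi(t,z(t))=P(t)$ defines $z(t)$ for every $t\in[a,b]$, and $z=u^{(n)}$ almost everywhere. For each $s\in\R$, the sets
$$\{z>s\}=\{P>\psi(\cdot,s)\},\qquad \{z<s\}=\{P<\psi(\cdot,s)\}$$
are open in $[a,b]$, because $P$ and $\psi(\cdot,s)$ are continuous. Thus $z$ is continuous. Since $u^{(n-1)}$ is an indefinite integral of $z$, we have $u\in C^n[a,b]$. Theorem \ref{classical} now applies to the stationary function $u$ at every $t_0\in[a,b]$.
\end{proof}

\begin{remark}\label{more}
Extremality, the exponent $2$ and the growth conditions served only to show that $u$ is stationary. So, for $f\in C^2$ and under the same two assumptions on $\psi$, every stationary $u\in W^{n,1}(a,b)$ lies in $C^{n+1}[a,b]$. In particular, Theorem \ref{weak} holds in $W^{n,m}(a,b)$, $1\le m<\infty$, with \eqref{g1} and \eqref{g2} replaced by
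$$|f(t,y)|+\sum_{k=0}^n|f_k(t,y)|\le h(t)+c\sum_{j=0}^n|y_j|^m,\qquad h\in L^1(a,b).$$
Indeed, $F$ is then finite and $C(1+|h|+|u^{(n)}|^m)$ is a majorant in \eqref{dom}.
\end{remark}

\begin{example}
The surjectivity assumption, used only to define $z$, cannot be omitted. On $[-1,1]$ take
$$f(t,y)=\log\cosh y_n-(1-t^2)y_n .$$
Then \eqref{g1} and \eqref{g2} hold, and $\psi(t,s)=\tanh s-(1-t^2)$ has $\psi_s>0$. For $t\ne0$ the integrand is smallest at
$$y_n=z(t):=\tfrac12\log\frac{2-t^2}{t^2}.$$
This function is in $L^2(-1,1)$ but is not essentially bounded. Any $u\in W^{n,2}$ with $u^{(n)}=z$ therefore minimizes $F$ and is not even of class $C^n$.
\end{example}

\section{Conclusion}
Both regularity theorems of \cite{Kh} follow, under their original hypotheses, from the equality of the first variation on the two functions in \eqref{pair}. This equality shows that $p_n$ has a continuous representative. Monotonicity and surjectivity of $\psi(t,\cdot)$ pass the continuity on to $u^{(n)}$, and a difference quotient supplies the last derivative. The proof uses no integration by parts, no prior form of the fundamental lemma, no projection or density argument, and no implicit function theorem. It is the same for every order $n$ and every choice of the boundary conditions \eqref{bc}.

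\end{document}
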